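# Sharper Bounds for Universal Inductive Inference of Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Solomonoff's predictor is accurate in relative entropy, and it gives an explicit description of its prediction. Hiroka, Hsieh, and Shirakawa [2026] extended it to arbitrarily entangled quantum sources generated by $s$-bit programs. Their learner prepares a prediction within trace distance $\epsilon$, with probability $1-\delta$, at round complexity $O(s\epsilon^{-2}\delta^{-1})$. We strengthen this theorem to quantum relative entropy. Their learner reaches relative entropy $\epsilon$ at round complexity $O(s\epsilon^{-1}\delta^{-1}\log\epsilon^{-1})$, independently of the dimension, and we prove a matching lower bound for every learner. The logarithm is absent for classical sources, so quantum inference is strictly harder than classical inference in this measure. We also reduce the round complexity of producing a classical description of the next $n$-qubit register from $O(sn^2\epsilon^{-4}\delta^{-2})$ to $\widetilde O(sn\epsilon^{-2}\delta^{-1})$. The dependence on $s$, $\epsilon$, and $\delta$ is now optimal up to logarithms.

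## 1 Introduction

Sequential prediction asks a learner to guess the next output of an unknown source from its earlier outputs. For classical sources, Solomonoff [Sol78] showed that one predictor does this for all computable sources. If the source has an $s$-bit description, the expected relative entropies between the true and predicted distributions sum to $O(s)$. Guarantees in statistical distance follow by Pinsker's inequality.

Hiroka, Hsieh, and Shirakawa [HHS26] gave a quantum counterpart. Their learner receives one copy of the past registers and extends it by a predicted next register, with the correct correlations. Its round complexity in trace distance equals the classical one and is optimal.

Two features of the classical theorem do not carry over from their analysis. The first is the bound in relative entropy. For example, the prediction $\cos\theta|0\rangle+\sin\theta|1\rangle$ for the state $|0\rangle$ has trace distance $\sin\theta$ but infinite relative entropy. The general remedy of mixing in white noise gives bounds that grow with the number of qubits, and the predicted state contains the whole past. The second feature is the explicit description. The tomography algorithm of [HHS26] provides one, but it squares the dependence on the accuracy and the confidence. This leads to the following question.

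> *How many rounds does quantum inductive inference need when the prediction must be accurate in relative entropy, or must be described classically?*

We answer the first part up to a constant factor, and the second up to a factor of $n$ and logarithms.

### 1.1 Our Results

We use the model of [HHS26] unchanged. A source is a state on $m$ registers of $n$ qubits each, whose circuit is printed by an unknown $s$-bit program within $t$ steps. The prediction is tested at a uniformly random round. No independence or separability is assumed, and learners are computationally unbounded.

**Theorem 1.1 (Inference in relative entropy, Restated in Theorems 4.3 and A.1).** *Universal quantum inductive inference with error $\epsilon$ in relative entropy can be solved with round complexity*
$$O\!\left(\frac{s\log(2/\epsilon)}{\epsilon\delta}\right),$$
*by a learner that also attains the optimal bound in trace distance. For small $\epsilon,\delta$ and $s\ge C\log(1/(\epsilon\delta))$, every learner needs this many rounds, up to a constant factor.*

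For classical sources, $O(s/(\epsilon\delta))$ rounds suffice [Sol78]. Thus relative entropy separates the two settings, although trace distance does not.

**Non-i.i.d. state tomography.** Here the learner measures the past registers and must describe the resulting conditional state of the next register, within trace distance $\epsilon$.

**Theorem 1.2 (Non-i.i.d. state tomography, Restated in Theorem 5.2).** *Non-i.i.d. state tomography can be solved with round complexity*
$$O\!\left(\frac{sn}{\epsilon^2\delta}\log^2\frac{2n}{\epsilon\delta}\right).$$

With $x=n/(\epsilon^2\delta)$, this replaces the bound $O(sx^2)$ of [HHS26] by $O(sx\log^2(2x))$. Their lower bound $\Omega(s/(\epsilon^2\delta))$ [HHS26, Theorem A.1] also holds for this task, because its proof uses independent classical bits and bounds the success probability of any guess of the next bias. We leave open whether the remaining factor $n\log^2(2n/(\epsilon\delta))$ is necessary.

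### 1.2 Related Works

**Recoverability.** Fawzi and Renner [FR15] bounded the error of recovery, measured by fidelity, by the conditional mutual information. Explicit maps and proofs by complex interpolation are due to Wilde [Wil15] and Junge et al. [JRSWW18]. We use their analytic family of operators, and we differentiate it at the boundary as in [FHSW20].

Stronger inequalities hold for the measured and regularized relative entropies [BHOS15, STH16, SBT17]. Fawzi and Fawzi [FF18] showed that the inequality with constant one fails for the relative entropy itself. Our lower bound shows that it fails with every constant (Remark A.3). In the upper bound, the comparison of relative entropy with Hellinger distance follows an idea used by Flammia and O'Donnell [FO24]. Linear growth of the error under repeated recovery appears, for GNS-symmetric channels, in the entropy difference lemma of Gao et al. [GJLL25]. Lemma 5.3 is a fidelity statement of this kind that needs no such symmetry.

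**Non-i.i.d. quantum state learning.** The closest work is [HHS26]. From it we take the use of a Petz map to guess the source program, and the passage from priors to a universal learner. Earlier non-i.i.d. results concern randomly permuted registers [FKMO24] or time-averaged states [Zam26]. Jeronimo, Wu, and Xu [JWX26] iterate a variant of the Petz map to prove de Finetti theorems for LOCC measurements. Their inputs are exchangeable, whereas ours keep their temporal order.

## 2 Technical Overview

### 2.1 Inference in Relative Entropy

The learner of [HHS26] applies an averaged Petz map. Its error at round $i$ is governed by an entropy increment $\Delta_i$, and these increments sum to $O(s)$ in expectation. We show that the error in relative entropy is $O(\Delta_i\log(2+1/\Delta_i))$.

The difficulty comes from small eigenvalues of the output. We average the interpolating family over translations in a half-plane. The averaged amplitude is dominated by the learner's output, so we can insert the inverse of that output into the interpolation at no cost in the dimension.

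For the lower bound, we build sources on which every learner must tilt the support of the state by an angle of order $1/L$, in each of $\Omega(sL^2)$ rounds. Each tilt costs $\Omega(L^{-2}\log L)$ in relative entropy.

### 2.2 Non-i.i.d. State Tomography

Fix a prior on the program $T$. Let $B$ be the past, let $C$ be the next register, and put $\Delta=I(T:C|B)$. The argument of [HHS26] applies recovery once and then uses continuity of entropy. It gives mean squared error $O(n\sqrt\Delta)$, and the square root is the loss we remove.

We apply one Petz instrument to $B$ many times and record its guesses $T_1,T_2,\ldots$ of the program. The true program then behaves like an extra first term $T_0$ of a stationary sequence. We must show that this term has little influence on the conditional state of $C$.

A martingale inequality bounds the total squared influence of all terms by $O(n)$. We apply the same inequality to the disturbance caused by $j$ applications of the instrument, whose square we show to be $O(j\Delta)$. It follows that the average influence of the first $j$ terms changes by $O(\sqrt{n\Delta})$ when $j$ doubles. Summing over scales, as in dyadic martingale approximation [PU05], gives mean squared error $\widetilde O(n\Delta)$.

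## 3 Preliminaries

### 3.1 Basic Notations

Entropies use natural logarithms. We write
$$D(\rho\|\sigma)=\operatorname{Tr}\rho(\ln\rho-\ln\sigma),\qquad \mathsf{TD}(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1.$$
The norms $\|\cdot\|_p$ are Schatten norms, and $\langle Y,Z\rangle=\operatorname{Tr}Y^\dagger Z$. Powers of positive operators are taken on their supports. Identity tensor factors are omitted.

We use data processing, Pinsker's inequality, and $\mathsf{TD}^2\le1-F^2$. We use Uhlmann's theorem in the form
$$\Big|\sum_a\langle Y_a,Z_a\rangle\Big|\le F\Big(\sum_aY_aY_a^\dagger,\sum_aZ_aZ_a^\dagger\Big).\tag{1}$$

### 3.2 Quantum Information

The function
$$\zeta(w)=\frac1{\mathrm i\pi}\operatorname{Log}\frac{w-1}{w+1}$$
maps the upper half-plane onto the strip $0<\operatorname{Re}z<1$. On the real line, $\operatorname{Re}\zeta(u)=1$ for $|u|<1$ and $\operatorname{Re}\zeta(u)=0$ for $|u|>1$. Uniformly in $v\in[-1,1]$,
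$$\zeta(\mathrm iy+v)=\frac2{\pi y}+O(y^{-2})\qquad(y\to\infty).\tag{2}$$

For a state $\sigma$ on $BC$, $|u|<1$, and $z=\zeta(u)$, define
$$\mathcal R^u_\sigma(X)=\sigma^{z/2}\sigma_B^{-z/2}X\sigma_B^{-\bar z/2}\sigma^{\bar z/2},\qquad \mathcal R_\sigma=\frac12\int_{-1}^1\mathcal R_\sigma^u\,du.$$
These are channels on the support of $\sigma_B$. The substitution $u=\tanh(\pi\theta/2)$ gives $z=1+\mathrm i\theta$ and $du/2=\frac\pi2(\cosh\pi\theta+1)^{-1}d\theta$. Hence $\mathcal R_\sigma$ is the usual averaged rotated Petz map.

**Lemma 3.1 ([JRSWW18]).** *Let $\rho,\sigma$ be states on $BC$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and let $\Delta=D(\rho\|\sigma)-D(\rho_B\|\sigma_B)$. Then $F(\rho,\mathcal R_\sigma(\rho_B))^2\ge e^{-\Delta}$.*

The next lemma is a boundary form of Hirschman's inequality.

**Lemma 3.2.** *Let $h$ be bounded and holomorphic on the upper half-plane, and continuous up to the real line outside a finite set. Suppose that $|h(u)|\le1$ for almost all real $u$ with $|u|>b$, and that $h(\mathrm iy)=1+\frac a{\pi y}+O(y^{-2})$ with $a$ real. Then*
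$$a\le\int_{-b}^b\ln|h(u)|\,du.$$

*Proof.* The Poisson inequality for bounded holomorphic functions gives
$$\pi y\ln|h(\mathrm iy)|\le\int_{\mathbb R}\frac{y^2\ln|h(u)|}{u^2+y^2}\,du\le\int_{-b}^b\frac{y^2\ln|h(u)|}{u^2+y^2}\,du.$$
In particular, $\ln|h|$ is integrable on $[-b,b]$. Let $y\to\infty$. ∎

In our applications, $h$ is built from $\zeta$ and from finite sums of exponentials $e^{\lambda z}$ with real $\lambda$. These are bounded on the strip, so the regularity hypotheses hold.

We also need a standard consequence of uniform convexity (compare [RX16]).

**Lemma 3.3.** *Let $Y$ be a bounded random operator on $n$ qubits. Let $\mathcal F_0\supseteq\mathcal F_1\supseteq\cdots$ be $\sigma$-algebras, and put $Y_j=\mathbb E[Y|\mathcal F_j]$. Then*
$$\sum_{j\ge0}\mathbb E\|Y_j-Y_{j+1}\|_1^2\le4n\,\mathbb E\|Y\|_1^2.$$

*Proof.* Let $p=1+1/n$ and $\phi=\|\cdot\|_p^2$. Ball, Carlen, and Lieb [BCL94] proved that, for $1<p\le2$,
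$$\phi(A+H)+\phi(A-H)\ge2\phi(A)+2(p-1)\phi(H).$$
Thus $x\mapsto\phi(A+xH)-(p-1)x^2\phi(H)$ is convex, and
$$\phi(A+H)\ge\phi(A)+\phi'(A)[H]+(p-1)\phi(H).$$
Take $A=Y_{j+1}$ and $H=Y_j-Y_{j+1}$. The linear term has mean zero, so telescoping gives $\sum_j\mathbb E\phi(Y_j-Y_{j+1})\le n\,\mathbb E\phi(Y)$. Finally, $\|\cdot\|_p\le\|\cdot\|_1\le2\|\cdot\|_p$ in dimension $2^n$. ∎

### 3.3 Quantum Algorithmic Information

Let $\mathcal C_{n,m}[s,t]$ be the set of states on $n$-qubit registers $R_1,\ldots,R_m$ whose circuits are printed within $t$ steps by a Turing machine of at most $s$ bits. Outputs are padded with $|0\rangle$ or traced out to the required length. Circuits use a fixed finite universal gate set. For the lower bound, we take it to contain the Hadamard, NOT, and Toffoli gates.

**Lemma 3.4 (Time-bounded universal density matrix [HHS26, Section 3.3]).** *There is a constant $c$ with the following property. For all $n,s,t$, there are uniformly computable states $\mu_{\le i}$ on $R_1\cdots R_i$, consistent under partial trace, such that $\mu_{\le m}\ge2^{-cs}\rho$ for all $m$ and all $\rho\in\mathcal C_{n,m}[s,t]$.*

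## 4 Universal Inductive Inference in Relative Entropy

### 4.1 Definition of Inference in Relative Entropy

Let $\mathcal I_j$ be an instrument on $R_j$ with outcome register $X_j$. Applying the first $i-1$ instruments to the source produces a history $h=(\mathcal I_1,x_1,\ldots,\mathcal I_{i-1},x_{i-1})$ and leaves a state $\rho_{<i|h}$ on the past registers. The target $\tau_{\le i|h}$ is the state of $R_1\cdots R_iX_i$, given $h$, after $\mathcal I_i$ is applied too.

A learner applies to $\rho_{<i|h}$ a channel determined by $n,s,t,\epsilon,\delta$, $h$, and $\mathcal I_i$. We call its output $\hat\tau_{\le i|h}$.

**Definition 4.1.** A learner solves *universal quantum inductive inference in relative entropy* with round complexity $r$ if the following holds. For all $n,s,t,\epsilon^{-1},\delta^{-1}\in\mathbb N$, all $m\ge r(s,\epsilon^{-1},\delta^{-1})$, all $\rho\in\mathcal C_{n,m}[s,t]$, and all instruments,
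$$\Pr_{i\leftarrow[m],\,h}\big[D(\tau_{\le i|h}\|\hat\tau_{\le i|h})\le\epsilon\big]\ge1-\delta.$$

Replacing $D$ by $\mathsf{TD}$ gives [HHS26, Definition 4.1].

### 4.2 An Information-Theoretic Algorithm

We first bound the error of a single recovery.

**Lemma 4.2.** *In the setting of Lemma 3.1, every $\gamma\in(0,1]$ satisfies*
$$D(\rho\|\mathcal R_\sigma(\rho_B))\le8\Delta\ln(e/\gamma)+2\gamma.$$

*Proof.* Put $\hat\rho=\mathcal R_\sigma(\rho_B)$, $\xi=\rho^{1/2}$, and
$$G(z)=\sigma^{z/2}\sigma_B^{-z/2}\rho_B^{z/2}\rho^{(1-z)/2}.$$
The support projections of $\sigma$, $\sigma_B$, and $\rho_B$ all fix $\xi$. Hence $G(0)=\xi$ and $\langle\xi,G'(0)\rangle=-\Delta/2$.

If $\operatorname{Re}z=0$, the first three factors are contractions. If $z=\zeta(u)$ with $|u|<1$, the last factor is a contraction, and so $G(z)G(z)^\dagger\le\mathcal R^u_\sigma(\rho_B)$. In both cases $\|G(z)\|_2\le1$.

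Define the averaged amplitude
$$H(w)=\int_{-1/2}^{1/2}G(\zeta(w+v))\,dv.$$
Then $\|H(u)\|_2\le1$ for real $u$. For $|u|<1/2$, operator convexity of $Y\mapsto YY^\dagger$ gives
$$H(u)H(u)^\dagger\le\int_{-1}^1\mathcal R_\sigma^v(\rho_B)\,dv=2\hat\rho.\tag{3}$$

Let $d=\dim BC$, $\nu>0$, and $\hat\rho_\nu=\hat\rho+\nu I$. The map $\Lambda(Y)=\hat\rho_\nu^{-1}Y\rho$ is positive semidefinite for the inner product $\langle\cdot,\cdot\rangle$. Let $\ell$ be a random variable distributed as the spectral measure of $\Lambda$ in the unit vector $\xi$. Expanding in the eigenbases of $\rho$ and $\hat\rho_\nu$ shows that $\ell>0$ and
$$\mathbb E\ln\ell=D(\rho\|\hat\rho_\nu),\qquad\mathbb E\ell^{-1/2}=\operatorname{Tr}\rho^{1/2}\hat\rho_\nu^{1/2},\qquad\mathbb E\ell^{-1}\le1+\nu d.$$

To control large values of $\ell$, consider
$$h(w)=\big\langle\xi,(1+\gamma\Lambda)^{\zeta(2w)/2}H(w)\big\rangle.$$
By (2), $h$ has the expansion required in Lemma 3.2, with $a=\frac12\mathbb E\ln(1+\gamma\ell)-\Delta$. For $|u|>1/2$, the power of $1+\gamma\Lambda$ is unitary, so $|h(u)|\le1$. For $|u|<1/2$, (3) gives $\|\hat\rho_\nu^{-1/2}H(u)\|_\infty^2\le2$, and therefore
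$$|h(u)|^2\le\|H(u)\|_2^2+\gamma\operatorname{Tr}\big[H(u)^\dagger\hat\rho_\nu^{-1}H(u)\rho\big]\le1+2\gamma.$$
Lemma 3.2 with $b=1/2$ yields
$$\mathbb E\ln(1+\gamma\ell)\le2\Delta+2\gamma.\tag{4}$$

Next, put $y=\ell^{-1/2}$. Hölder's inequality gives
$$F(\rho,\hat\rho)\le\|\rho^{1/4}\|_4\,\|\rho^{1/4}\hat\rho^{1/4}\|_2\,\|\hat\rho^{1/4}\|_4=\big(\operatorname{Tr}\rho^{1/2}\hat\rho^{1/2}\big)^{1/2}.$$
Thus $\mathbb Ey\ge1-\Delta$ by Lemma 3.1, and
$$\mathbb E(1-y)\le\Delta,\qquad\mathbb E(1-y)^2\le2\Delta+\nu d.\tag{5}$$

Finally,
$$\ln\ell-\ln(1+\gamma\ell)=-\ln(y^2+\gamma)\le2(1-y)+\big(2+4\ln\gamma^{-1}\big)(1-y)^2.$$
For $y\ge1/2$, this follows from $-\ln y\le(1-y)+(1-y)^2$. For $y<1/2$, the middle expression is at most $\ln\gamma^{-1}$, and $4(1-y)^2\ge1$. Take expectations, insert (4) and (5), and let $\nu\to0$. ∎

**Theorem 4.3.** *There is a learner that satisfies, for every source in $\mathcal C_{n,m}[s,t]$ and all instruments,*
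$$\sum_{i=1}^m\mathbb E\,\mathsf{TD}(\tau_{\le i|h},\hat\tau_{\le i|h})^2=O(s),\qquad\sum_{i=1}^m\mathbb E\,D(\tau_{\le i|h}\|\hat\tau_{\le i|h})=O\!\left(s\ln\Big(2+\frac ms\Big)\right).$$
*It solves inference in relative entropy with round complexity $O(s\ln(2/\epsilon)/(\epsilon\delta))$.*

*Proof.* The learner and the first estimate are those of [HHS26]. Define $\mu_{\le i|h}$ and $\mu_{<i|h}$ like $\tau_{\le i|h}$ and $\rho_{<i|h}$, but starting from the state $\mu$ of Lemma 3.4. The learner outputs $\mathcal R_{\mu_{\le i|h}}(\rho_{<i|h})$, with $B=R_1\cdots R_{i-1}$ and $C=R_iX_i$. Lemma 3.4 gives the support condition for every history of positive probability. Put
$$\Delta_i(h)=D(\tau_{\le i|h}\|\mu_{\le i|h})-D(\rho_{<i|h}\|\mu_{<i|h})\ge0.$$

Let $D_i$ be the relative entropy between $\rho_{\le i}$ and $\mu_{\le i}$ after the first $i$ instruments are applied to both and all outcomes are recorded. Decompose $D_i$ and $D_{i-1}$ over $x_1,\ldots,x_{i-1}$. Their classical parts agree, so $D_i-D_{i-1}=\mathbb E\Delta_i(h)$. Data processing and operator monotonicity of the logarithm give
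$$\sum_{i=1}^m\mathbb E\Delta_i(h)=D_m\le D(\rho\|\mu_{\le m})\le cs.$$
The first estimate now follows from Lemma 3.1. The second follows from Lemma 4.2 with $\gamma=\min\{1,s/m\}$.

For the round complexity, use Lemma 4.2 with $\gamma=\epsilon/4$. An error above $\epsilon$ forces $\Delta_i(h)>\epsilon/(16\ln(4e/\epsilon))$. By Markov's inequality, this has probability at most $16cs\ln(4e/\epsilon)/(m\epsilon)$, which is at most $\delta$ for $m$ as claimed. ∎

## 5 Non-i.i.d. Tomography

**Definition 5.1 ([HHS26]).** At round $i$, the learner receives $n,s,t,\epsilon,\delta$ and one copy of $R_1\cdots R_{i-1}$. It applies a POVM of its choice, whose outcome $x$ includes all its random choices. It outputs the POVM, the outcome, and a description of a state $\sigma_x$. It solves *non-i.i.d. state tomography* with round complexity $r$ if, for all $m\ge r(n,s,\epsilon^{-1},\delta^{-1})$ and all $\rho\in\mathcal C_{n,m}[s,t]$,
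$$\Pr_{i\leftarrow[m],\,x}\big[\mathsf{TD}(\sigma_x,\rho_{R_i|x})\le\epsilon\big]\ge1-\delta.$$

**Theorem 5.2.** *There is an algorithm that solves non-i.i.d. state tomography with round complexity*
$$r=\frac{128\,n(s+1)L^2}{\epsilon^2\delta},\qquad L=\left\lceil\log_2\frac{16n}{\epsilon^2\delta}\right\rceil.$$

We first treat one round and a known prior. Consider a state $\sum_T|T\rangle\langle T|\otimes\rho_T$, where the $\rho_T$ are unnormalized states on $BC$ and $C$ has $n$ qubits. Put
$$\rho=\sum_T\rho_T,\qquad\beta_T=\operatorname{Tr}_C\rho_T,\qquad\beta=\operatorname{Tr}_C\rho,$$
$$\Delta=I(T:C|B)=\sum_T\operatorname{Tr}\rho_T(\ln\rho_T-\ln\beta_T-\ln\rho+\ln\beta).$$

Suppose for now that all $\rho_T$ are positive definite, and let $K_T(z)=\beta_T^{z/2}\beta^{-z/2}$. For $|u|<1$, the operators $K_T=K_T(\zeta(u))$ satisfy
$$\sum_TK_T^\dagger K_T=I,\qquad K_T\beta K_T^\dagger=\beta_T.\tag{6}$$
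They form an instrument on $B$, and the channel $\Phi(\omega)=\sum_TK_T\omega K_T^\dagger$ fixes $\beta$. Define the following errors, which depend on $u$:
$$e_*=1-\Big(\sum_TF(\rho_T,K_T\rho K_T^\dagger)\Big)^2,\qquad e_j=1-F(\rho,\Phi^j\rho)^2.$$
The triangle inequality would bound $e_j$ quadratically in $j$. We need a linear bound.

**Lemma 5.3 (Repeated recovery).** *For $u$ uniform in $(-1,1)$, we have $\mathbb E_ue_*\le\Delta$, and $\mathbb E_ue_j\le j\Delta$ for all $j\ge1$.*

*Proof.* Let $\xi=\rho^{1/2}$, and define
$$M_T(z)=\rho^{-(1-z)/2}\rho_T^{(1-z)/2},\qquad V_z(Y)=\big(K_T(z)\,Y\,M_T(z)\big)_T.$$
If $\operatorname{Re}z=0$, each $K_T(z)$ is unitary and $\sum_TM_T(z)M_T(z)^\dagger=I$. If $\operatorname{Re}z=1$, each $M_T(z)$ is unitary and $\sum_TK_T(z)^\dagger K_T(z)=I$. So $V_z$ is a Hilbert–Schmidt isometry on both lines.

Hence $\Gamma_z=V_0^\dagger V_z$ is a contraction on both lines, and $\Gamma_0$ is the identity. We have $V_0\xi=(\rho_T^{1/2})_T$, so
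$$\langle\xi,\Gamma_z\xi\rangle=\sum_T\operatorname{Tr}\big[\rho_T^{1/2}\beta_T^{z/2}\beta^{-z/2}\rho^{z/2}\rho_T^{(1-z)/2}\big]=1-\frac{\Delta z}2+O(z^2).$$
Because $\Gamma_0$ is the identity, it follows that $\langle\xi,\Gamma_z^j\xi\rangle=1-j\Delta z/2+O(z^2)$. Apply Lemma 3.2 with $b=1$ to $h_j(w)=\langle\xi,\Gamma_{\zeta(w)}^j\xi\rangle$. We obtain
$$\mathbb E_u\big[1-|h_j(u)|^2\big]\le-\mathbb E_u\ln|h_j(u)|^2\le j\Delta.$$

It remains to bound $|h_j(u)|$ by the fidelities. Let $z=\zeta(u)$ and $N_T=M_T(z)M_T(0)^\dagger$. Then $\Gamma_z(Y)=\sum_TK_TYN_T$ and $\sum_TN_T^\dagger N_T=I$. For $\vec T=(T_1,\ldots,T_j)$, write $K_{\vec T}=K_{T_j}\cdots K_{T_1}$ and $N_{\vec T}=N_{T_1}\cdots N_{T_j}$. By (1),
$$|h_j(u)|=\Big|\sum_{\vec T}\big\langle\xi N_{\vec T}^\dagger,K_{\vec T}\,\xi\big\rangle\Big|\le F(\rho,\Phi^j\rho).$$
Applying (1) to each term of $h_1(u)=\sum_T\langle\rho_T^{1/2},K_T\xi M_T(z)\rangle$ also gives $|h_1(u)|\le\sum_TF(\rho_T,K_T\rho K_T^\dagger)$. ∎

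**Lemma 5.4 (Tomography with a known prior).** *For every state $\sum_T|T\rangle\langle T|\otimes\rho_T$ and every integer $L\ge1$,*
$$\inf\ \mathbb E_{T,x}\,\mathsf{TD}(\rho_{C|T,x},\sigma_x)^2\le16nL^2\Delta+2^{1-L}n,$$
*where the infimum is over finite POVMs $\{E_x\}$ on $B$ and states $\sigma_x$ on $C$.*

*Proof.* The loss equals $\sum_{T,x}\lambda_x(\operatorname{Tr}_B[E_x\rho_T])$, where
$$\lambda_x(A)=\max_{0\le a\le1}\big(a\|A-\sigma_x\operatorname{Tr}A\|_1-a^2\operatorname{Tr}A\big).$$
It is therefore 3-Lipschitz in the joint state in trace norm, uniformly over POVMs and outputs. Since $\Delta$ is continuous, we may assume that all $\rho_T$ are positive definite. By Lemma 5.3, we can fix $u$ with
$$e_*+\frac1L\sum_{l=0}^{L-1}2^{-l}e_{2^l}\le2\Delta.\tag{7}$$

**The stationary process.** Apply the instrument repeatedly to $\beta$, and call the outcomes $T_0,T_1,\ldots$. Their law $P$ is stationary because $\Phi\beta=\beta$. Let $S$ be the shift, and let $\mathcal F_j$ be generated by $T_j,T_{j+1},\ldots$. For a random operator $Y$ on $C$, write $\|Y\|_P=(\mathbb E\|Y\|_1^2)^{1/2}$.

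Every state $\omega$ on $BC$ with $\omega_B=\beta$ produces outcomes with law $P$. The conditional state of $C$ after $k+1$ outcomes is
$$g_k^\omega=\frac{\operatorname{Tr}_B\big[K_{T_k}\cdots K_{T_0}\,\omega\,K_{T_0}^\dagger\cdots K_{T_k}^\dagger\big]}{P(T_0,\ldots,T_k)}.$$
By (6), this is a bounded martingale in $k$. It converges almost surely and in $\|\cdot\|_P$ to a random state $g^\omega$. Summing over the first $j$ outcomes and letting $k\to\infty$ gives
$$\mathbb E[g^\omega|\mathcal F_j]=g^{\Phi^j\omega}\circ S^j.\tag{8}$$

Suppose that two classical–quantum states have the same classical marginal, and conditional states $g,g'$. Their fidelity is $f=\mathbb EF(g,g')$, so
$$\mathbb E\|g-g'\|_1^2\le4\,\mathbb E\big[1-F(g,g')^2\big]\le4(1-f^2).\tag{9}$$
Together with monotonicity of fidelity, this gives $\|g^\rho-g^{\Phi^q\rho}\|_P^2\le4e_q$ for every $q\ge1$.

**The influence of the first outcome.** Define
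$$v_j=g^{\Phi^j\rho}-\mathbb E[g^{\Phi^j\rho}|\mathcal F_1].$$
By (8), the differences in Lemma 3.3 are $v_j\circ S^j$ for $Y=g^\rho$, and $(v_j-v_{j+q})\circ S^j$ for $Y=g^\rho-g^{\Phi^q\rho}$. By stationarity, that lemma gives
$$\sum_{j\ge0}\|v_j\|_P^2\le4n,\qquad\sum_{j\ge0}\|v_j-v_{j+q}\|_P^2\le16n\,e_q.$$
Let $a_l=2^{-l}\sum_{j<2^l}v_j$. Then $a_0=v_0$ and
$$a_l-a_{l+1}=2^{-l-1}\sum_{j<2^l}(v_j-v_{j+2^l}).$$
The Cauchy–Schwarz inequality yields
$$\|a_L\|_P^2\le4n2^{-L},\qquad\|a_l-a_{l+1}\|_P^2\le4n2^{-l}e_{2^l}.$$
Telescoping over $l<L$, and using Cauchy–Schwarz with (7), we get
$$\|v_0\|_P\le L\sqrt{8n\Delta}+2\sqrt{n2^{-L}}.\tag{10}$$

**The measurement.** Apply the instrument $k$ times to $B$, obtain $x=(T_1,\ldots,T_k)$, and output
$$\sigma_x=\mathbb E[g^\rho\,|\,T_1,\ldots,T_k].$$
Since $K_T\beta K_T^\dagger=\beta_T$, the true label $T$ and the record $x$ have the same joint law as $(T_0,T_1,\ldots,T_k)$.

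Let $\hat g_k$ be the true conditional state of $C$ given $(T,x)$. It arises from measuring $\sum_T|T\rangle\langle T|\otimes\rho_T$. The same measurement on $\sum_T|T\rangle\langle T|\otimes K_T\rho K_T^\dagger$ gives $g_k^\rho$. Thus (9), monotonicity of fidelity, and (7) give $\|\hat g_k-g_k^\rho\|_P^2\le4e_*\le8\Delta$.

As $k\to\infty$, $g_k^\rho-\sigma_x$ converges to $v_0$. By (10),
$$\limsup_{k\to\infty}\tfrac12\|\hat g_k-\sigma_x\|_P\le L\sqrt{8n\Delta}+\sqrt{n2^{-L}}.$$
Squaring proves the lemma. ∎

*Proof of Theorem 5.2.* Let $\mathcal T$ be the set of programs of at most $s$ bits, so that $|\mathcal T|<2^{s+1}$. By padding, each program run for $t$ steps defines a state on any number of registers. We assign the all-zero state to invalid programs.

Divide the rounds into consecutive blocks of length $r$, and fix a block $J$. A *strategy* specifies a POVM and an output rule for each $i\in J$. Its *loss on $T$* is the mean squared trace distance at a uniformly random $i\in J$ when the source is $T$.

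For every prior on $\mathcal T$, the chain rule gives
$$\sum_{i\in J}I(T:R_i|R_1\cdots R_{i-1})\le\ln|\mathcal T|\le s+1.$$
By Lemma 5.4, the infimum of the loss averaged over the prior is at most
$$\frac{16nL^2(s+1)}r+2^{1-L}n\le\frac{\epsilon^2\delta}4.$$

The loss vectors of strategies form a convex subset of $\mathbb R^{\mathcal T}$, because a strategy may toss a coin and record it in its outcome. This set contains a vector with all coordinates below $\epsilon^2\delta/3$. Otherwise, a hyperplane separating it from the open orthant of such vectors would give a prior that contradicts the last display.

The losses are continuous in the strategy. Hence some strategy given by circuits and rational outputs has all losses below $\epsilon^2\delta/2$. Such losses can be computed to any precision, so a deterministic exhaustive search finds one. At round $i$, the learner runs this search for the block containing $i$ and follows the resulting strategy.

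For $m\ge r$, at most $2m/r$ blocks meet $[m]$. The mean squared error at a uniformly random round is therefore at most $\epsilon^2\delta$. Markov's inequality finishes the proof. ∎

## 6 AI Disclosure

This paper, including its proofs, was written by an AI system. It has not been independently verified.

## A Lower Bound on Round Complexity in Relative Entropy

**Theorem A.1.** *There is a constant $C$ such that the following holds for $\epsilon\le10^{-5}$, $\delta\le1/27$, and $s\ge C\ln(1/(\epsilon\delta))$. Universal quantum inductive inference in relative entropy requires*
$$\Omega\!\left(\frac{s\ln(1/\epsilon)}{\epsilon\delta}\right)$$
*rounds, even with identity instruments and $n=O(\log(1/\epsilon))$.*

The logarithm comes from the cost of tilting a support.

**Lemma A.2.** *Let $\rho$ be a state supported on a projection $\Pi$, let $\hat\rho$ be a state, and let $\|W\|_\infty\le1$. Then $\eta=|\operatorname{Tr}\Pi W\Pi^\perp\hat\rho|$ satisfies $\eta\le1/2$ and*
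$$\eta^2\ln(1/\eta^2)\le D(\rho\|\hat\rho).$$

*Proof.* Let $A=\Pi W\Pi^\perp$. Apply the channel with Kraus operators
$$|0\rangle\otimes\Pi+|1\rangle\otimes A\qquad\text{and}\qquad|1\rangle\otimes(\Pi^\perp-A^\dagger A)^{1/2},$$
and keep only the new qubit. This maps $\rho$ to $|0\rangle\langle0|$. It maps $\hat\rho$ to a state whose off-diagonal entry has modulus $\eta$.

Let that state have eigenvalues $\lambda$ and $1-\lambda$, and let $q$ be the squared overlap of $|0\rangle$ with the first eigenvector. Then $\eta^2=q(1-q)(1-2\lambda)^2\le q(1-q)$. By data processing,
$$D(\rho\|\hat\rho)\ge-q\ln\lambda-(1-q)\ln(1-\lambda)\ge-q\ln q-(1-q)\ln(1-q)\ge q(1-q)\ln\frac1{q(1-q)}.$$
The claim follows because $x\ln(1/x)$ is increasing on $[0,1/4]$. ∎

*Proof of Theorem A.1.* Let $L\ge2$ be the largest power of two with $\epsilon\le\ln L/(10^4L^2)$. Then $L^2=\Theta(\epsilon^{-1}\ln\epsilon^{-1})$. For a small constant $c_0>0$, put
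$$k=\lfloor c_0s\rfloor,\qquad N=kL^2,\qquad m=\lfloor N/(9\delta)\rfloor\ge3N,\qquad n=\log_2(4L).$$
For large $C$, we have $2^{k/4}\ge64L$.

**The sources.** For $x\in\mathbb Z_{4L}$, let $|x|$ be its cyclic distance from $0$. Define
$$w(x)=1-|x|/L,\qquad g(x)=w(x-L)/2.$$
The difference $w(x)-w(x+1)$ equals $\pm1/L$, and it has the sign of $g(x)$ whenever $g(x)\ne0$. For uniform $x$, this gives
$$\mathbb E\big[g(x)(w(x)-w(x+1))\big]=\frac{\mathbb E|g(x)|}L=\frac1{4L}.\tag{11}$$

Let $a_1,\ldots,a_N:\{0,1\}^k\to\{0,1\}$ be functions to be chosen below. A source is indexed by $(\alpha,b)\in\{0,1\}^k\times\{0,1\}$. Independently for each $j\in[N]$, it samples a uniform $x_j\in\mathbb Z_{4L}$ and a sign $c_j\in\{\pm1\}$ with mean $g(x_j)$. Its first $N+1$ registers hold
$$|\psi_x\rangle=\frac1{\sqrt2}\sum_{y\in\{0,1\}}(-1)^{by}|y\rangle\bigotimes_{j=1}^N\big|x_j+(y\oplus a_j(\alpha))\big\rangle.$$
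We write $y,v_1,\ldots,v_N$ for the computational-basis values of these registers. The next $N$ registers hold $c_1,\ldots,c_N$. The remaining registers hold zeros, as in the lower bound of [HHS26]. All probabilities are dyadic, so our gate set prepares these states exactly.

**Choosing the functions.** Consider the round that outputs $c_j$. After averaging over $b$, the learner's input is diagonal. Under its distribution $P_\alpha$, the values $y,v_1,\ldots,v_N$ are uniform. Given these values, the $c_l$ with $l<j$ are independent with means $g(v_l-(y\oplus a_l(\alpha)))$. In particular, $P_\alpha$ does not depend on $a_j,\ldots,a_N$.

Let $Q$ be the same distribution with means $g(v_l)$. The means differ by at most $1/(2L)$, and $|g|\le1/2$. Hence
$$\mathbb E_Q(P_\alpha/Q)^2\le\Big(1+\frac1{3L^2}\Big)^N\le e^{k/3}.$$
For a uniformly random function $a_j$, Cauchy–Schwarz gives
$$\mathbb E_{a_j}\big\|\mathbb E_\alpha(-1)^{a_j(\alpha)}P_\alpha\big\|_1\le(2^{-k}e^{k/3})^{1/2}\le2^{-k/4}.$$

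Let $\kappa(z)$ be $16Lz$ truncated to $[-1,1]$. The contraction principle [LT91, Theorem 4.12] says that applying a $K$-Lipschitz function that vanishes at zero to each coordinate multiplies the expected absolute supremum of a Rademacher sum by at most $2K$. Since $32L\cdot2^{-k/4}\le1/2$, some $a_j$ satisfies
$$\mathbb E_\alpha\big[(-1)^{a_j(\alpha)}\kappa(\mathbb E_{P_\alpha}f)\big]\le\frac12\qquad\text{for all real functions }f\text{ with }|f|\le1.\tag{12}$$

Choose the lexicographically first such $a_j$, successively for $j=1,\ldots,N$. Condition (12) is decidable, since it bounds a rational piecewise linear function on a cube. A program can therefore compute all the $a_j$ from $k$ and $L$. Each source has description length $O(k+\log m)\le s$ for suitable $c_0$ and $C$. The finitely many sources share a time bound $t$.

**An accurate prediction reveals $a_j(\alpha)$.** Fix a source and the round that outputs $c_j$. Let $\rho$ be the target and $\hat\rho$ the prediction. Let $\Pi$ project onto the span of all vectors $|\psi_x\rangle|c_1\cdots c_j\rangle$, and consider the diagonal observable
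$$W=(-1)^y\,w(v_j)\,c_j,\qquad\|W\|_\infty\le1.$$
These vectors have disjoint supports in the computational basis. Hence they are eigenvectors of $\Pi W\Pi$, with eigenvalues
$$\tfrac12(-1)^{a_j(\alpha)}c_j\big(w(x_j)-w(x_j+1)\big).$$
Using (11), we obtain
$$\|\Pi W\Pi\|_\infty=\frac1{2L},\qquad\operatorname{Tr}W\rho=\frac{(-1)^{a_j(\alpha)}}{8L}.$$

Suppose that $D(\rho\|\hat\rho)\le\epsilon$. Pinsker's inequality gives $\|\hat\rho-\rho\|_1\le\sqrt{2\epsilon}$, and data processing gives $\operatorname{Tr}\Pi^\perp\hat\rho\le\epsilon$. Lemma A.2 and the choice of $L$ give $|\operatorname{Tr}\Pi W\Pi^\perp\hat\rho|\le1/(100L)$. Splitting $W$ into its four blocks, we find
$$|\operatorname{Tr}W(\hat\rho-\rho)|\le\frac{\sqrt{2\epsilon}}{2L}+\epsilon+\frac1{50L}<\frac1{16L}.$$
Thus every accurate prediction satisfies
$$(-1)^{a_j(\alpha)}\operatorname{Tr}W\hat\rho\ge\frac1{16L}.\tag{13}$$

**Counting failures.** At this round, the learner applies the same channel $\mathcal L$ for every source. The average of $\operatorname{Tr}W\hat\rho$ over $b$ equals $\mathbb E_{P_\alpha}f$, where $f$ is the diagonal of $\mathcal L^\dagger(W)$ and $|f|\le1$.

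If the learner is accurate on both $(\alpha,0)$ and $(\alpha,1)$, then (13) shows that the term for $\alpha$ in (12) equals $1$. Every term is at least $-1$, so this happens for at most $3/4$ of all $\alpha$. The learner therefore fails on at least $1/8$ of the sources in each of these $N$ rounds.

Some fixed source then has failure probability at least $N/(8m)>\delta$ at a uniformly random round. Consequently, $r>m=\Omega(s\ln(1/\epsilon)/(\epsilon\delta))$. ∎

*Remark A.3.* Let $T=(\alpha,b)$ be uniform. By the chain rule, one of the $N$ rounds above has $I(T:C|B)\le2/L^2$, where $B$ is the past and $C$ is the next register. At that round, every channel from $B$ to $BC$ recovers the joint state of $TBC$ with relative entropy at least $\epsilon/8=\Omega(L^{-2}\ln L)$. So the relative entropy of recovery is not bounded by any constant multiple of the conditional mutual information.
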